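\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\tC}{\widetilde C}
\newcommand{\tD}{\widetilde D}
\newcommand{\tF}{\widetilde F}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
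\newcommand{\bC}{\mathbf C}
\newcommand{\btC}{\widetilde{\mathbf C}}
\newcommand{\btD}{\widetilde{\mathbf D}}
\newcommand{\e}{\mathbf e}
\newcommand{\fb}{\mathfrak b}
\newcommand{\bu}{\bar u}

\title{\bf Linear-Quadratic Mean Field Stackelberg Games with Partial Information and Common Noise: Equilibria on Arbitrary Horizons under Nondegeneracy Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the scalar linear-quadratic Stackelberg game of Si and Shi, with one leader, $N$ competing followers and an unobserved common noise. Their $\varepsilon$-Stackelberg-Nash theorem assumes that the followers' limiting game is well posed, and their feedback strategy also assumes that a Riccati equation is solvable. We replace these hypotheses by explicit nondegeneracy conditions. For constant coefficients, the conditions hold on an open dense set of parameters and do not involve the horizon. Under them, the leader's Riccati equation, in a corrected form, is globally solvable. For all large $N$, the centralized game has exactly one Stackelberg-Nash equilibrium in the optimistic sense. Explicit decentralized strategies approximate it within $O(1/N)$, in mean square and in the leader's cost, and form an $O(1/N)$-equilibrium against centralized deviations. These conclusions hold even when the followers' game is ill posed. If, of the nondegeneracy conditions, only uniform positivity of the leader's tracking weight is kept, we obtain a necessary and sufficient condition for the existence of approximate equilibria with bounded leader's cost.

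\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg game, mean field game, partial information, common noise, Riccati equation, global solvability

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, approximate a game with many weakly coupled agents by a control problem and a consistency condition. In the linear-quadratic (LQ) case the consistency condition is a two-point boundary value problem. Convexity of each agent's cost does not make this problem solvable, and on long horizons the associated Riccati equation can blow up. Huang and Zhou \cite{HZ} related the solvability of that equation to the solvability of the finite games.

When agents observe only part of the noise, their strategies depend on filtered states. Li, Nie and Wu \cite{LNW} studied LQ large-population problems of this kind. Sun and Xiong \cite{SX} treated partially observed LQ control by splitting the state into its filter and an orthogonal error. We use the same splitting.

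In a Stackelberg game a leader commits to a strategy and the followers react. Yong \cite{Yong} developed the stochastic LQ theory with one follower, and Moon and Ba\c sar \cite{MB} treated a large population. Open-loop and feedback solutions were constructed by Wang et al.\ \cite{WXZL}. Wang, Zhang and Zhang \cite{WZZ} allowed multiplicative noise with cooperating followers, and Chen and Shi \cite{CS} allowed graphon interactions. Both papers assume that certain Riccati equations are solvable. Cong, Shi and Wang \cite{CSW} found exact equilibria within the decentralized class, for uncoupled dynamics with additive noise. Outside the LQ class, the passage to the mean field limit was studied by Djete \cite{Djete}, Bergault, Cardaliaguet and Rainer \cite{BCR}, and Bensoussan et al.\ \cite{BHWY}.

Our starting point is the paper of Si and Shi \cite{SS}. In their model the states, the controls and the state average enter all diffusion coefficients, and nobody observes the common noise. Their Theorem 4.1 asserts that the limiting strategies form an $\varepsilon$-Stackelberg-Nash equilibrium against decentralized deviations, and their estimates give $\varepsilon=O(N^{-1/2})$. It needs a sign condition and a determinant condition, which serve to give the followers a unique response to every leader's control. The feedback form also needs a solution of an asymmetric Riccati equation, whose existence is left open.

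We show that the followers' game need not be well posed. It is enough that the leader can steer the followers' equilibrium equation, and a condition at the terminal time provides the key to this. Our contributions are the following.
\begin{itemize}
\item Under the nondegeneracy Assumptions \ref{A2} and \ref{A3}, the leader's Riccati equation has a solution on the whole horizon (Theorem \ref{thm:ric}). No smallness or monotonicity is required. Our equations correct those of \cite{SS} in the presence of multiplicative common noise; see Example \ref{ex:corr}.
\item Under the same assumptions and for large $N$, the centralized game has a unique exact equilibrium in the optimistic sense. Decentralized strategies approximate it with error $O(1/N)$ (Theorem \ref{thm:main}). In Example \ref{ex:res} this applies although, for $T\ge2$ and large $N$, no decentralized control of the leader admits any exact Nash response.
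\item Without Assumption \ref{A3}, approximate equilibria with bounded leader's cost exist if and only if the consistency condition is solvable for at least one control of the leader (Theorem \ref{thm:iff}). The well-posed setting of \cite{SS} is covered without either nondegeneracy assumption (Corollary \ref{cor}).
\end{itemize}
Treating the followers' equilibrium as a constraint on the leader is a standard idea; see \cite{Djete,DL}. We also use the dimension expansion of \cite{Yong} and Radon's classical linearization of Riccati equations. The new steps are a uniqueness argument at the terminal time and a right inverse, bounded uniformly in $N$, for the followers' optimality system.

Section 2 states the problem. Section 3 solves the limiting game, and Section 4 treats the game with $N$ followers. Section 5 contains examples and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and independent one-dimensional Brownian motions $W,W_0,W_1,\dots,W_N$. Let $\{\mathcal G_t\}$ be the augmented filtration of $W_1,\dots,W_N$, and $\{\mathcal G^l_t\}$ that of $W_0,\dots,W_N$. For processes we write
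\[
\langle f,g\rangle=\E\int_0^Tfg\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_*^2=\sup_{t}\E|f(t)|^2,\qquad \hat f(t)=\E[f(t)\mid\mathcal G_t].
\]
Let $\cH$ and $\cH_0$ be the spaces of square integrable real processes that are progressive for $\{\mathcal G_t\}$ and $\{\mathcal G_t^l\}$, respectively. For $f=(f_1,\dots,f_N)$ put $f^{(N)}=\frac1N\sum_if_i$ and $\|f\|^2=\frac1N\sum_i\|f_i\|^2$. The constants in $\lesssim$ and $O(\cdot)$ depend on the data and on $T$, but not on $N$ or on the controls. We write $f\gg0$ if $f$ is bounded below by a positive constant.

The model is that of \cite{SS}, with the subscript $1$ dropped from the followers' coefficients. The scalar states satisfy $x_0(0)=\xi_0\in\mathbb R$, $x_i(0)=\xi\in\mathbb R$ and
\begin{equation}\label{state}
\begin{aligned}
dx_0={}&(A_0x_0+B_0u_0+E_0x^{(N)}+b_0)dt+(C_0x_0+D_0u_0+F_0x^{(N)}+\sigma_0)dW_0\\
&+(\tC_0x_0+\tD_0u_0+\tF_0x^{(N)}+\ts_0)dW,\\
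dx_i={}&(Ax_i+Bu_i+Ex^{(N)}+b)dt+(Cx_i+Du_i+Fx^{(N)}+\sigma)dW_i\\
&+(\tC x_i+\tD u_i+\tF x^{(N)}+\ts)dW,\qquad 1\le i\le N.
\end{aligned}
\end{equation}
A {\it profile} is $U=(u_0,u)\in\cH_0\times\cH^N$, with $\|U\|^2=\|u_0\|^2+\|u\|^2$. These are the centralized controls of \cite{SS}. A control $u_i$, $0\le i\le N$, is {\it decentralized} if it is adapted to $W_i$ alone. The costs are
\begin{equation}\label{cost}
\begin{aligned}
\cJ_0(U)&=\tfrac12\E\Big[\int_0^T\big(R_0u_0^2+Q_0(x_0-x^{(N)})^2\big)dt+G_0x_0(T)^2\Big],\\
\cJ_i(U)&=\tfrac12\E\Big[\int_0^T\big(Ru_i^2+Q(x_i-\lambda x_0-(1-\lambda)x^{(N)})^2\big)dt+Gx_i(T)^2\Big].
\end{aligned}
\end{equation}
The following basic assumption of \cite{SS} is in force throughout.

\begin{assumption}\label{A1}
All coefficients are deterministic, measurable and bounded. Moreover $R,R_0\gg0$, $Q,Q_0\ge0$, and $G,G_0\ge0$ and $\lambda\in[0,1]$ are constants.
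\end{assumption}

A profile is {\it $\delta$-Nash} if no follower $i$ can lower $\cJ_i$ by more than $\delta$ by changing $u_i$ within $\cH$. Let $\mathcal E_N$ be the set of $0$-Nash profiles.

\begin{prob}\label{P}
Minimize $\cJ_0$ over $\mathcal E_N$. A minimizer is called a Stackelberg-Nash equilibrium.
\end{prob}

This is the usual optimistic formulation: the leader chooses a control together with a Nash response to it. If each $u_0$ has exactly one Nash response, it is Problem 2.1 of \cite{SS}. To state our conditions, define
\begin{equation}\label{Delta}
K_T=-\frac{G(B+CD+\tC\tD)}{R+G(D^2+\tD^2)},\qquad \Delta=B_0+\tD_0(\tC+\tD K_T).
\end{equation}

\begin{assumption}\label{A2}
$Q_0\gg0$.
\end{assumption}

\begin{assumption}\label{A3}
(i) $\mu(t):=\lambda\int_t^TQ\,ds>0$ for all $t<T$.

(ii) $\lim_{t\uparrow T}\operatorname{ess\,sup}_{[t,T]}|\Delta|>0$.

(iii) $|\tD|\le c|\tD_0|$ a.e.\ for some constant $c$.
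\end{assumption}

\begin{remark}
For constant coefficients, these two assumptions say that $\lambda QQ_0\Delta\ne0$, and that $\tD=0$ or $\tD_0\neq0$. They hold on an open dense set of the parameters allowed by Assumption \ref{A1}, and then for every $T$. If $\tD=\tD_0=0$, they reduce to $\lambda QQ_0B_0\ne0$.
\end{remark}

A superscript $\circ$ refers to the {\it homogeneous model}, in which $\xi,b,\sigma,\ts$ and $\xi_0,b_0,\sigma_0,\ts_0$ vanish. It picks out the linear part of an affine map and the quadratic part of a cost.

We use the standard $L^2$ estimates for linear SDEs and BSDEs \cite{YZ}, whose constants do not depend on the number of Brownian motions. In particular,
\begin{equation}\label{basic}
\|x_0\|_*^2+\tfrac1N\textstyle\sum_{i=1}^N\|x_i\|_*^2\lesssim1+\|U\|^2 .
\end{equation}
We also use the filtering rule \cite[Lemma 5.4]{Xiong}: if a square integrable It\^o process is conditioned on the filtration of some of the Brownian motions, then its coefficients are conditioned, and the integrals against the other Brownian motions vanish.

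\section{Limiting Stackelberg-Nash equilibria}

For $\bu\in\cH$, let $z(0)=\xi$ and
\begin{equation}\label{z}
dz=\big((A+E)z+B\bu+b\big)dt+\big((\tC+\tF)z+\tD\bu+\ts\big)dW .
\end{equation}
Replacing $x^{(N)}$ by $z$ in \eqref{state} and \eqref{cost} defines states $\bar x_0,\bar x_i$ and costs $J_0=J_0(u_0,\bu)$ and $J_i$. A decentralized profile is {\it consistent} if there is a deterministic $\bu$ such that, for each $i\ge1$, we have $\E u_i=\bu$ and $u_i$ minimizes $J_i$ over decentralized controls, with $(u_0,\bu)$ fixed.

\begin{prob}\label{Plim}
Minimize $J_0$ over consistent profiles.
\end{prob}

Section 4 needs our computations for arbitrary profiles and random $\bu\in\cH$, so we work in that generality. Index the coordinates of $\mathbb R^2$ by $0,1$, with unit vectors $\e_0,\e_1$. Put $\bB=\operatorname{diag}(B_0,B)$, $\btD=\operatorname{diag}(\tD_0,\tD)$ and
\[
\bA=\begin{pmatrix}A_0&E_0\\0&A+E\end{pmatrix},\qquad
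\bC=\begin{pmatrix}C_0&F_0\\0&0\end{pmatrix},\qquad
\btC=\begin{pmatrix}\tC_0&\tF_0\\0&\tC+\tF\end{pmatrix}.
\]
Let $a=\hat u_0$, $\alpha=(a,\bu)^\top$, $X=(\bar x_0,z)^\top$ and $M=(m_0,m)^\top=\hat X$. Then
\begin{equation}\label{M}
\dot M=\bA M+\bB\alpha+(b_0,b)^\top,\qquad M(0)=(\xi_0,\xi)^\top .
\end{equation}
Define
\[
\eta=(C+F)m+D\bu+\sigma,\quad \eta_0=C_0m_0+F_0m+D_0a+\sigma_0,\quad S=\btC M+\btD\alpha+(\ts_0,\ts)^\top .
\]
Finally, let $s_0=u_0-a$ and $X^\perp=X-M$, and for $i\ge1$ let $s_i=u_i-\bu$ and $\zeta_i=\bar x_i-z$. The following equations hold with zero initial values:
\begin{align}
dX^\perp&=(\bA X^\perp+\e_0B_0s_0)dt+\big(\bC X^\perp+\e_0(D_0s_0+\eta_0)\big)dW_0\notag\\
&\quad+(\btC X^\perp+\e_0\tD_0s_0+S)dW,\label{Xperp}\\
d\zeta_i&=(A\zeta_i+Bs_i)dt+\big(C\zeta_i+Ds_i+\eta+(C+F)(z-m)\big)dW_i\notag\\
&\quad+(\tC\zeta_i+\tD s_i)dW,\label{zeta}\\
d\hat\zeta_i&=(A\hat\zeta_i+Bs_i)dt+(C\hat\zeta_i+Ds_i+\eta)dW_i.\label{zetahat}
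\end{align}

\subsection{Decentralized strategies of the followers}

Let $\Pi$, $P$ and $\pi=(\pi_0,\pi_1)^\top$ solve
\begin{align}
&\dot\Pi+(2A+C^2+\tC^2)\Pi+Q=0,&&\Pi(T)=G,\label{Pi}\\
&\dot P+(2A+C^2)P+\tC^2\Pi+Q-\cR K^2=0,&&P(T)=G,\label{Pric}\\
&\dot\pi+(AI+\bA^\top+\tC\,\btC^\top)\pi+\lambda Q(\e_1-\e_0)+C(C+F)\Pi\e_1=0,&&\pi(T)=G\e_1,\label{pi}
\end{align}
where
\begin{equation}\label{K}
\cR=R+D^2P+\tD^2\Pi,\qquad K=-\cR^{-1}\big((B+CD)P+\tC\tD\Pi\big).
\end{equation}
The equations for $\Pi$ and $\pi$ are linear, and $\Pi\geq0$. Equation \eqref{Pric} can be written as
\[
\dot P+\min_{k\in\mathbb R}\big\{\big(2(A+Bk)+(C+Dk)^2\big)P+Q+Rk^2+\Pi(\tC+\tD k)^2\big\}=0 .
\]
Taking $k=K$ and $k=0$ shows that the local solution satisfies $0\le P\le\Pi$. It therefore exists on $[0,T]$.

Define
\[
\fb(M,\alpha;y,w)=R\bu w+P\eta(Cy+Dw)+\pi^\top S(\tC y+\tD w)+\lambda Q(m-m_0)y=:\fb_yy+\fb_ww .
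\]
Here $\fb_y$ and $\fb_w$ are affine in $(M,\alpha)$. The coefficients of $a$ and $\bu$ in $\fb_w$ are, respectively,
\[
\kappa=\tD\tD_0\pi_0,\qquad \rho=R+D^2P+\tD^2\pi_1 .
\]
We make no assumption on the sign of $\rho$. The {\it residual} $r=r(\alpha)\in\cH$ is defined by the linear BSDE
\begin{equation}\label{r}
r=Bp+\fb_w,\qquad -dp=(Ap+\fb_y+Kr)dt-\sum_{j=1}^Nk_j\,dW_j,\qquad p(T)=Gm(T).
\end{equation}
It is affine in $\alpha$, and
\begin{equation}\label{kbound}
\|r(\alpha)\|^2+\textstyle\sum_j\|k_j\|^2\lesssim1+\|\alpha\|^2,\qquad \E r(\alpha)=r(\E\alpha).
\end{equation}
If $\alpha$ is deterministic, then $k_j=0$, and $r$ is deterministic and independent of $N$. If $w\in\cH$, $\dot y=Ay+Bw$ and $y(0)=0$, then It\^o's formula for $py$ gives
\begin{equation}\label{pair}
\langle r(\alpha),w-Ky\rangle=\E\Big[Gm(T)y(T)+\int_0^T\fb(M,\alpha;y,w)dt\Big].
\end{equation}

Now let follower $i$ perturb $u_i$ by $w\in\cH$. The change $y$ in $\bar x_i$ solves
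\begin{equation}\label{y}
dy=(Ay+Bw)dt+(Cy+Dw)dW_i+(\tC y+\tD w)dW,\qquad y(0)=0 .
\end{equation}
Put $\omega=w-K\hat y$. The map $w\mapsto\omega$ is an isomorphism of $\cH$, and also of the space of $W_i$-adapted controls, with bounds independent of $N$. Its inverse is found by substituting $w=K\hat y+\omega$ in the equation of $\hat y$.

\begin{lemma}\label{lem:id}
Let $h_i=\cR(s_i-K\hat\zeta_i)+r(\alpha)$. The derivative of $J_i$ with respect to $u_i$ is
\[
J_i'[w]=\langle h_i,\omega\rangle+\langle k_i,C\hat y+Dw\rangle .
\]
\end{lemma}

\begin{proof}
Since $\bar x_i-\lambda\bar x_0-(1-\lambda)z=\zeta_i+\lambda(z-\bar x_0)$, we have $J_i'[w]=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\E\Big[\int_0^T(Rs_iw+Q\zeta_iy)dt+G(\zeta_iy)(T)\Big],\\
I_2&=\E\Big[\int_0^T\lambda Q(\e_1-\e_0)^\top X^\perp y\,dt+G\big((z-m)y\big)(T)\Big],\\
I_3&=\E\Big[\int_0^T\big(R\bu w+\lambda Q(m-m_0)\hat y\big)dt+G(m\hat y)(T)\Big].
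\end{align*}
Apply It\^o's formula to $\Pi\zeta_iy$. Since $s_i,w,\eta\in\cH$, conditioning gives
\begin{align*}
I_1=\E\int_0^T\big[&\big(R+(D^2+\tD^2)\Pi\big)s_iw+\Pi(B+CD+\tC\tD)(s_i\hat y+w\hat\zeta_i)\\
&+\Pi\eta(C\hat y+Dw)+C(C+F)\Pi(z-m)y\big]dt .
\end{align*}
It\^o's formula for $(P-\Pi)\hat\zeta_i\hat y$ gives
\[
0=\E\int_0^T\Big[\cR K^2\hat\zeta_i\hat y+(P-\Pi)\big((B+CD)(s_i\hat y+w\hat\zeta_i)+D^2s_iw+\eta(C\hat y+Dw)\big)\Big]dt .
\]
Adding the two identities,
\[
I_1=\E\int_0^T\big[\cR(s_i-K\hat\zeta_i)\omega+P\eta(C\hat y+Dw)+C(C+F)\Pi(z-m)y\big]dt .
\]
Next apply It\^o's formula to $\pi^\top X^\perp y$. The products $X^\perp w$ and $s_0w$ have mean zero. So does $s_0y$, because $y$ is adapted to $(W,W_1,\dots,W_N)$ and $W$ is independent of $\mathcal G_T^l$. By \eqref{pi},
\[
I_2=\E\int_0^T\big[\pi^\top S(\tC\hat y+\tD w)-C(C+F)\Pi(z-m)y\big]dt .
\]
Therefore
\[
J_i'[w]=\langle\cR(s_i-K\hat\zeta_i),\omega\rangle+\E\Big[G(m\hat y)(T)+\int_0^T\fb(M,\alpha;\hat y,w)dt\Big].
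\]
By It\^o's formula for $p\hat y$, the last expectation equals $\langle r,\omega\rangle+\langle k_i,C\hat y+Dw\rangle$.
\end{proof}

\begin{prop}\label{prop:cons}
A decentralized profile is consistent, with deterministic mean control $\bu$, if and only if $r(\E u_0,\bu)=0$ and $u_i=\bu+K\hat\zeta_i$ for all $i\geq1$.
\end{prop}

\begin{proof}
Here $\alpha$ is deterministic, $k_i=0$ and $h_i$ is $W_i$-adapted. By convexity, $u_i$ is optimal if and only if $h_i=0$. If $\E s_i=0$, then $\E\hat\zeta_i=0$ by \eqref{zetahat}. Thus $h_i=0$ gives first $r=0$ and then $s_i=K\hat\zeta_i$. Conversely, these two equalities give $h_i=0$, and \eqref{zetahat} gives $\E s_i=0$.
\end{proof}

\subsection{Open-loop decentralized strategy of the leader}

Define $\Pi_0,P_0,\cR_0,K_0$ by \eqref{Pi}, \eqref{Pric} and \eqref{K} with the leader's coefficients. Let $\Lambda\ge0$ solve
\[
\dot\Lambda+\bA^\top\Lambda+\Lambda\bA+\bC^\top\Lambda\bC+\btC^\top\Lambda\btC+Q_0(\e_0-\e_1)(\e_0-\e_1)^\top=0,\qquad\Lambda(T)=G_0\e_0\e_0^\top .
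\]
Then $\Lambda_{00}=\Pi_0$. Define
\[
\ell(M,\alpha)=\tfrac12\big(R_0a^2+Q_0(m_0-m)^2+P_0\eta_0^2+S^\top\Lambda S\big),\qquad
j(\alpha)=\E\Big[\int_0^T\ell\,dt+\tfrac12G_0m_0(T)^2\Big].
\]
The functional $j$ is convex. By \eqref{Xperp}, $\E[X^\perp\mid\mathcal G_t^l]=\e_0\zeta_0$, where
\begin{equation}\label{zeta0}
d\zeta_0=(A_0\zeta_0+B_0s_0)dt+(C_0\zeta_0+D_0s_0+\eta_0)dW_0,\qquad\zeta_0(0)=0 .
\end{equation}

\begin{lemma}\label{lem:lead}
$J_0(u_0,\bu)=j(\alpha)+\frac12\E\int_0^T\cR_0(s_0-K_0\zeta_0)^2dt$.
\end{lemma}

\begin{proof}
The processes $X^\perp,s_0,\zeta_0$ are orthogonal to $\cH$. Hence $2J_0$ is the sum of its quadratic expression evaluated at $(M,a)$ and at $(X^\perp,s_0)$. By It\^o's formula for $(X^\perp)^\top\Lambda X^\perp$, the second summand equals
\[
\E\int_0^T\Big[\big(R_0+(D_0^2+\tD_0^2)\Pi_0\big)s_0^2+2\Pi_0(B_0+C_0D_0+\tC_0\tD_0)s_0\zeta_0+\Pi_0\eta_0^2+S^\top\Lambda S\Big]dt .
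\]
It\^o's formula for $(P_0-\Pi_0)\zeta_0^2$ gives
\[
0=\E\int_0^T\Big[\cR_0K_0^2\zeta_0^2+(P_0-\Pi_0)\big(2(B_0+C_0D_0)s_0\zeta_0+D_0^2s_0^2+\eta_0^2\big)\Big]dt .
\]
Adding these expressions proves the lemma.
\end{proof}

The residual alone need not control $\bu$. The next lemma shows that the residual and the leader's cost together do.

\begin{lemma}\label{lem:coer}
Let Assumption \ref{A2} hold. There are $t_1<T$ and $c_1>0$ such that
\begin{equation}\label{star}
\rho\ge R/2\ \text{ on }[t_1,T],\qquad \rho+c_1\tD^2\Lambda_{11}\ge R/2\ \text{ on }[0,T].
\end{equation}
Moreover, for all $\alpha\in\cH^2$,
\begin{equation}\label{coer}
\|\alpha\|^2\lesssim j^\circ(\alpha)+\|r^\circ(\alpha)\|^2\lesssim1+j(\alpha)+\|r(\alpha)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{star} holds because $P\ge0$, $\pi_1$ is continuous and $\pi_1(T)\ge0$. Next, $\Lambda_{11}(t)$ is twice the leader's cost for the uncontrolled homogeneous system started from $X(t)=\e_1$. It is positive for $t<T$, since $\bar x_0-z$ starts at $-1$ and $Q_0\gg0$. Choosing $c_1$ with $c_1\Lambda_{11}\ge|\pi_1|$ on $[0,t_1]$ proves \eqref{star}.

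Work in the homogeneous model, and put $\vartheta=j^\circ(\alpha)^{1/2}$. Then $\|a\|+\|m_0-m\|\lesssim\vartheta$. The equation
\[
\dot m_0=(A_0+E_0)m_0-E_0(m_0-m)+B_0a
\]
gives $\|M\|\lesssim\vartheta$. Since $S=\tD\bu\,\e_1+O(|M|+|a|)$, we obtain
\begin{equation}\label{c1}
\E\int_0^T\tD^2\Lambda_{11}\bu^2dt\lesssim\vartheta^2 .
\end{equation}
Use \eqref{pair} with $w=\bu$. As $\frac{d}{dt}(m-y)=A(m-y)+Em$, we have $\|m-y\|_*+\|y\|\lesssim\vartheta$. Also $my\ge-\frac14(m-y)^2$, and
\[
\fb^\circ(M,\alpha;y,\bu)=\rho\bu^2+O\big((|M|+|a|+|y|)(|\bu|+|y|)\big).
\]
Hence $\E\int_0^T\rho\bu^2dt\lesssim(\vartheta+\|r^\circ\|)(\vartheta+\|\bu\|)$. Add $c_1$ times \eqref{c1}, and use \eqref{star} and Young's inequality. This gives the first inequality in \eqref{coer}. The second holds because $r$ is affine and $j$ is the squared norm of an affine map.
\end{proof}

\begin{prop}\label{prop:lim}
Let Assumption \ref{A2} hold, and suppose that $r(\alpha)=0$ for some deterministic $\alpha\in L^2(0,T;\mathbb R^2)$. Then $j$ has a unique minimizer $\alpha^*=(a^*,\bu^*)^\top$ among such $\alpha$. Problem \ref{Plim} has the value $j^*=j(\alpha^*)$ and the unique solution $U^*$ given by
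\begin{equation}\label{Ustar}
u_0^*=a^*+K_0\zeta_0,\qquad u_i^*=\bu^*+K\hat\zeta_i .
\end{equation}
Here $\zeta_0$ and $\hat\zeta_i$ solve \eqref{zeta0} and \eqref{zetahat} with $\alpha=\alpha^*$, $s_0=K_0\zeta_0$ and $s_i=K\hat\zeta_i$.
\end{prop}

\begin{proof}
By \eqref{coer}, $j$ is uniformly convex on the nonempty closed affine set $\{r=0\}$. The rest follows from Proposition \ref{prop:cons} and Lemma \ref{lem:lead}, since the closed-loop equation gives $\E\zeta_0=0$.
\end{proof}

\subsection{Feedback decentralized strategy of the leader}

We adjoin a multiplier $(y,w)$ and put $Z=(m_0,m,y)^\top$, $\theta=(a,\bu,w)^\top$. Define bounded matrices $\mathcal Q=\mathcal Q^\top$, $\cS$, $\cN=\cN^\top$ and vectors $l,n$ by
\[
L(Z,\theta):=\ell(M,\alpha)+\fb(M,\alpha;y,w)=\tfrac12Z^\top\mathcal QZ+\theta^\top\cS Z+\tfrac12\theta^\top\cN\theta+l^\top Z+n^\top\theta+L(0,0).
\]
Let $\cA=\operatorname{diag}(\bA,A)$, $\cB=\operatorname{diag}(B_0,B,B)$ and $\beta=(b_0,b,0)^\top$. With $Y=(\Xi_0,\Xi_1,p)^\top$ and $\Xi=(\Xi_0,\Xi_1)^\top$, the Hamiltonian system is
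\begin{equation}\label{Ham}
\left\{\begin{aligned}
&\dot Z=\cA Z+\cB\theta+\beta,\qquad-\dot Y=\cA^\top Y+L_Z,\\
&\cB Y+L_\theta=0,\qquad Y(T)=\Gamma_TZ(T),
\end{aligned}\right.
\qquad\Gamma_T=\begin{pmatrix}G_0&0&0\\0&0&G\\0&G&0\end{pmatrix}.
\end{equation}
Its Riccati equation is
\begin{equation}\label{Ric}
\dot\Gamma+\cA^\top\Gamma+\Gamma\cA+\mathcal Q-(\Gamma\cB+\cS^\top)\cN^{-1}(\cB\Gamma+\cS)=0,\qquad\Gamma(T)=\Gamma_T .
\end{equation}
The matrix $\Gamma$ plays the role of $\Gamma_1+\Gamma_2$ in \cite{SS}. The weight $\cN$ is indefinite, so the standard existence theorems do not apply.

\begin{thm}\label{thm:ric}
Let Assumptions \ref{A1}--\ref{A3} hold. Then $\cN^{-1}$ exists and is bounded, and \eqref{Ric} has a unique solution on $[0,T]$. This solution is symmetric.
\end{thm}

\begin{proof}
{\it Step 1: invertibility of $\cN$.} The first row of \eqref{pi} gives
\begin{equation}\label{pi0}
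\pi_0(t)=-\int_t^T\exp\Big(\int_t^s(A+A_0+\tC\tC_0)d\tau\Big)\lambda Q(s)\,ds .
\end{equation}
By Assumption \ref{A3}(i), $|\pi_0|\gtrsim1$ on $[0,t_1]$. The last row of $\cN$ is $(\kappa,\rho,0)$, and its upper left block is $\mathbf H=(R_0+D_0^2P_0)\e_0\e_0^\top+\btD\Lambda\btD$. Since $R_0\gg0$ and $\Lambda\geq0$,
\[
-\det\cN=(\rho,-\kappa)\mathbf H(\rho,-\kappa)^\top\gtrsim\rho^2+\kappa^2\tD^2\Lambda_{11}.
\]
This is bounded away from zero where $\rho\ge R/4$. Where $\rho<R/4$, \eqref{star} gives $t\le t_1$ and $\tD^2\Lambda_{11}\gtrsim1$. There Assumption \ref{A3}(iii) gives $|\kappa|\gtrsim\tD^2|\pi_0|\gtrsim1$. Hence $\cN^{-1}$ is bounded.

{\it Step 2: linearization.} After eliminating $\theta$, the homogeneous version of \eqref{Ham} is a linear ODE for $(Z,Y)$ with bounded coefficients. Let $(\mathbf Z,\mathbf Y)$ be its matrix solution with terminal value $(I,\Gamma_T)$. If $\mathbf Z(t)$ is invertible for every $t$, then $\mathbf Y\mathbf Z^{-1}$ solves \eqref{Ric}. Uniqueness follows from local Lipschitz continuity, and it implies symmetry. It therefore suffices to take a homogeneous solution on $[t,T]$ with $t<T$ and $Z(t)=0$, and to prove that $Z(T)=0$.

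{\it Step 3: $M$ and $\alpha$ vanish.} The form $\ell^\circ$ is quadratic and $\fb^\circ$ is bilinear. Thus \eqref{Ham} gives
\[
\frac d{ds}(\Xi^\top M)=-2\ell^\circ-\fb^\circ,\qquad\frac d{ds}(py)=-\fb^\circ .
\]
Subtracting and integrating, we get $\int_t^T2\ell^\circ ds+G_0m_0(T)^2=0$. Hence $a=0$, $m=m_0$ and $S^\top\Lambda S=0$. Then $\dot m_0=(A_0+E_0)m_0$, so $M=0$. It follows that $B\bu=0$ and, since $\Lambda_{11}>0$ before $T$, that $\tD\bu=0$. The last algebraic equation in \eqref{Ham} now reads $Bp+\rho\bu=0$. Multiplying it by $\bu$ gives $(R+D^2P)\bu^2=0$. Thus $\alpha=0$.

{\it Step 4: $y(T)$ vanishes.} By Step 3, $\Xi_0(T)=0$, $\Xi_1(T)=Gy(T)$ and
\begin{align}
-\dot\Xi_0&=A_0\Xi_0-\lambda Qy+\tC_0\pi_0(\tC y+\tD w),\label{d1}\\
0&=B_0\Xi_0+\tD_0\pi_0(\tC y+\tD w),\label{d2}\\
0&=B\Xi_1+\rho w+(CDP+\tC\tD\pi_1)y.\label{d3}
\end{align}
Write $o(1)$ for a function whose essential supremum on $[s,T]$, in absolute value, tends to zero as $s\uparrow T$. Both $P$ and $\pi_1$ tend to $G$, so \eqref{d3} gives $w=K_Ty(T)+o(1)$. In particular $w$ is bounded near $T$. By \eqref{pi0}, $\pi_0=-\mu\,(1+o(1))$. Since $\mu$ is nonincreasing, the last term in \eqref{d1} contributes $O((T-s)\mu(s))$ to $\Xi_0(s)$. Therefore
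\[
\Xi_0=-\mu\,\big(y(T)+o(1)\big).
\]
Dividing \eqref{d2} by $-\mu$, we find $\Delta\,y(T)=o(1)$. Assumption \ref{A3}(ii) forces $y(T)=0$. Hence $Z(T)=0$.
\end{proof}

With this $\Gamma$, define $\Phi$, $Z$ and $\theta$ by the linear equations
\begin{equation}\label{feedback}
\left\{\begin{aligned}
-\dot\Phi&=\cA^\top\Phi-(\cB\Gamma+\cS)^\top\cN^{-1}(\cB\Phi+n)+\Gamma\beta+l,&&\Phi(T)=0,\\
\theta&=-\cN^{-1}\big((\cB\Gamma+\cS)Z+\cB\Phi+n\big),\\
\dot Z&=\cA Z+\cB\theta+\beta,&&Z(0)=(\xi_0,\xi,0)^\top .
\end{aligned}\right.
\end{equation}

\begin{thm}\label{thm:fb}
Let Assumptions \ref{A1}--\ref{A3} hold.

(i) Proposition \ref{prop:lim} applies, and $\alpha^*$ consists of the first two components of $\theta$ in \eqref{feedback}. The deterministic function $\omega^*=w-Ky$, formed from the third components of $\theta$ and $Z$, satisfies
\begin{equation}\label{mult}
j'(\alpha^*)[\gamma]+\langle r^\circ(\gamma),\omega^*\rangle=0\qquad\text{for all }\gamma\in\cH^2 .
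\end{equation}

(ii) The map $r^\circ:\cH^2\to\cH$ has a linear right inverse, bounded uniformly in $N$.
\end{thm}

\begin{proof}
(i) Substitution shows that $(Z,\theta)$ and $Y=\Gamma Z+\Phi$ solve \eqref{Ham}. Let $\alpha$ be the first two components of $\theta$. The third rows of \eqref{Ham} say that $r(\alpha)=0$. For $\gamma\in\cH^2$, let $M^\gamma$ solve the homogeneous version of \eqref{M}. By \eqref{pair},
\[
j'(\alpha)[\gamma]+\langle r^\circ(\gamma),\omega^*\rangle=\E\Big[\Xi(T)^\top M^\gamma(T)+\int_0^T(L_M^\top M^\gamma+L_\alpha^\top\gamma)dt\Big].
\]
This vanishes, because $\frac d{dt}(\Xi^\top M^\gamma)=-L_M^\top M^\gamma-L_\alpha^\top\gamma$. By convexity $\alpha$ minimizes $j$ on $\{r=0\}$, so $\alpha=\alpha^*$.

(ii) Given $f\in\cH$, use \eqref{feedback} with $Z(0)=0$, $\beta=0$, $n=(0,0,-f)^\top$ and $l=(0,0,Kf)^\top$. Read the equation for $\Phi$ as a BSDE driven by $W_1,\dots,W_N$. Then $\theta$ is linear in $f$ and $\|\theta\|\lesssim\|f\|$. The same substitution shows that the third component $p$ of $\Gamma Z+\Phi$ satisfies
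\[
Bp+\fb_w^\circ=f,\qquad-dp=(Ap+\fb^\circ_y+Kf)dt-\textstyle\sum_jk_jdW_j,\qquad p(T)=Gm(T).
\]
By \eqref{r}, the first two components $\alpha$ of $\theta$ satisfy $r^\circ(\alpha)=f$.
\end{proof}

\section{Exact and $\varepsilon$-Stackelberg-Nash equilibria analysis}

We return to the game with $N$ followers. In contrast to Definition 4.1 of \cite{SS}, the following definition allows centralized deviations.

\begin{definition}
A decentralized profile $U$ is an {\it $\varepsilon$-Stackelberg-Nash equilibrium} if it is $\varepsilon$-Nash and $\cJ_0(U)\le\cJ_0(U')+\varepsilon$ for all $U'\in\mathcal E_N$.
\end{definition}

\begin{thm}\label{thm:main}
Let $T>0$, and let Assumptions \ref{A1}--\ref{A3} hold. Let $U^*$ be given by \eqref{Ustar} and \eqref{feedback}. There are $N_0$ and $c,c'>0$, depending only on the data and $T$, such that the following hold for $N\ge N_0$.

(i) Problem \ref{P} has exactly one solution $U^N$.

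(ii) The profile $U^*$ is $(c'/N)$-Nash. Every $\delta$-Nash profile $U$ with $0\le\delta\le1$ satisfies
\begin{equation}\label{growth}
\cJ_0(U)\ge\cJ_0(U^*)+c\|U-U^*\|^2-c'\big(N^{-1}+\sqrt\delta\big).
\end{equation}
In particular, $U^*$ is a $(c'/N)$-Stackelberg-Nash equilibrium.

(iii) $\|U^N-U^*\|^2+|\cJ_0(U^N)-j^*|+|\cJ_0(U^*)-j^*|\le c'/N$.
\end{thm}

For the second theorem, call a sequence of profiles $U^k$, with $N_k\to\infty$ followers, {\it asymptotically Nash} if $U^k$ is $\delta_k$-Nash with $\delta_k\to0$.

\begin{thm}\label{thm:iff}
Let Assumptions \ref{A1} and \ref{A2} hold. An asymptotically Nash sequence with bounded leader's cost exists if and only if $r(\alpha)=0$ for some deterministic $\alpha\in L^2(0,T;\mathbb R^2)$. In that case the profile $U^*$ of Proposition \ref{prop:lim} is $O(1/N)$-Nash, $\cJ_0(U^*)=j^*+O(1/N)$, and every asymptotically Nash sequence satisfies $\liminf_k\cJ_0(U^k)\ge j^*$. In particular, $U^*$ is an $\varepsilon_N$-Stackelberg-Nash equilibrium with $\varepsilon_N\to0$.
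\end{thm}

The proofs need four lemmas. We first express the Nash property through gradients. Suppose that follower $i$ adds $w\in\cH$ to $u_i$, and let $y$ solve \eqref{y}. Denote the changes of the states by $\delta x_j$ and $\delta x^{(N)}$. The processes $\delta x_i-y$ and $\delta x_j$, for $0\le j\le N$ with $j\ne i$, solve linear SDEs forced only by $\delta x^{(N)}$. In the equation of $\delta x^{(N)}$, both $w$ and $y$ carry a factor $1/N$. Gronwall's inequality gives
\begin{equation}\label{infl}
\|\delta x^{(N)}\|_*+\|\delta x_0\|_*+\|\delta x_i-y\|_*\lesssim\|w\|/N .
\end{equation}
Define $g_i(U)\in\cH$ by $\cJ_i'(U)[w]=\langle g_i(U),\omega\rangle$, where $\omega=w-K\hat y$. The map $g=(g_1,\dots,g_N)$ is continuous and affine. The quadratic part of $\cJ_i$ in $w$ is comparable to $\|\omega\|^2$, uniformly in $N$. Thus the largest gain available to follower $i$ is comparable to $\|g_i(U)\|^2$. In particular, $\mathcal E_N=\{g=0\}$.

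\begin{lemma}\label{lem:app}
For any profile $U$ and any $\bu\in\cH$, put
\[
\Theta=N^{-1/2}(1+\|U\|+\|\bu\|)+\|u^{(N)}-\bu\| .
\]
With $h=(h_1,\dots,h_N)$ as in Lemma \ref{lem:id},
\begin{gather}
\|x^{(N)}-z\|_*+\max_{0\le i\le N}\|x_i-\bar x_i\|_*\lesssim\Theta,\label{app1}\\
\|g(U)-h\|+\|g^{(N)}(U)-r(\alpha)\|+\big|\cJ_0(U)^{1/2}-J_0(u_0,\bu)^{1/2}\big|\lesssim\Theta.\label{app2}
\end{gather}
In the homogeneous model, the term $1$ in $\Theta$ can be omitted.
\end{lemma}

\begin{proof}
Let $\Sigma_j=Cx_j+Du_j+Fx^{(N)}+\sigma$. The error $e=x^{(N)}-z$ starts at zero and satisfies
\begin{equation}\label{err}
\begin{aligned}
de={}&\big((A+E)e+B(u^{(N)}-\bu)\big)dt+\big((\tC+\tF)e+\tD(u^{(N)}-\bu)\big)dW\\
&+\tfrac1N\textstyle\sum_{j=1}^N\Sigma_jdW_j .
\end{aligned}
\end{equation}
By \eqref{basic}, $N^{-2}\sum_j\|\Sigma_j\|^2\lesssim\Theta^2$, so $\|e\|_*\lesssim\Theta$. For $0\le i\le N$, the error $e_i=x_i-\bar x_i$ solves a linear SDE driven by $(W,W_i)$ and forced only by $e$. This proves \eqref{app1}. The cost estimate follows by the triangle inequality.

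By \eqref{infl},
\begin{equation}\label{graderr}
\begin{aligned}
\cJ_i'[w]-J_i'[w]={}&\E\Big[\int_0^TQ\big(e_i-\lambda e_0-(1-\lambda)e\big)y\,dt+G(e_iy)(T)\Big]\\
&+O\big(N^{-1}(\|x_i\|_*+\|x_0\|_*+\|x^{(N)}\|_*)\|w\|\big).
\end{aligned}
\end{equation}
Lemma \ref{lem:id} therefore gives $\|g_i-h_i\|\lesssim\Theta+\|k_i\|+N^{-1}\|x_i\|_*$. Square and average over $i$. By \eqref{kbound} and \eqref{basic}, $\|g-h\|\lesssim\Theta$. Finally,
\[
h^{(N)}-r=\cR\big(u^{(N)}-\bu-K\hat\zeta^{(N)}\big),\qquad\zeta^{(N)}=e-\tfrac1N\textstyle\sum_{i=1}^Ne_i,
\]
so $\|h^{(N)}-r\|\lesssim\Theta$. The term $1$ was needed only for the inhomogeneous data.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let Assumption \ref{A2} hold. For all large $N$ and all profiles $U$,
\[
\|U\|^2\lesssim1+\cJ_0(U)+\|g(U)\|^2,\qquad\|U\|^2\lesssim\cJ_0^\circ(U)+\|g^\circ(U)\|^2 .
\]
\end{lemma}

\begin{proof}
Take $\bu=u^{(N)}$, so that $\Theta\lesssim N^{-1/2}(1+\|U\|)$. By Lemmas \ref{lem:lead}, \ref{lem:coer} and \ref{lem:app}, and since $R_0\gg0$,
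\[
\|u_0\|+\|\alpha\|+\|r(\alpha)\|+\|h\|\lesssim1+\cJ_0(U)^{1/2}+\|g(U)\|+\Theta .
\]
Substituting $s_i=K\hat\zeta_i+\cR^{-1}(h_i-r)$ in \eqref{zetahat} gives $\|s_i\|\lesssim\|h_i-r\|+\|\eta\|$. Hence $\|U\|$ obeys the same bound. For large $N$ the term $N^{-1/2}\|U\|$ is absorbed on the left. The homogeneous case is identical, without the term $1$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $U$ be consistent. For each $i\geq1$ and each deterministic $\omega\in L^2(0,T)$,
\[
\|g_i(U)\|^2+|\cJ_0(U)-J_0(u_0,\bu)|\lesssim\frac{1+\|U\|^2}N,\qquad|\langle g_i(U),\omega\rangle|\lesssim\frac{1+\|U\|}N\|\omega\| .
\]
\end{lemma}

\begin{proof}
By Proposition \ref{prop:cons}, $h=0$ and the $u_i$ are i.i.d.\ with mean $\bu$. Thus $\Theta\lesssim N^{-1/2}(1+\|U\|)$. By exchangeability, \eqref{app2} gives the bound on $\|g_i\|$, and \eqref{basic} gives $\|x_i\|_*+\|\Sigma_i\|\lesssim1+\|U\|$.

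Condition \eqref{err} on the filtration $\{\mathcal F_t^i\}$ of $(W,W_0,W_i)$. The input $u^{(N)}-\bu$ becomes $(u_i-\bu)/N$, and only the term $j=i$ remains in the last sum. Hence
\[
\big\|\E[e\mid\mathcal F^i_\cdot]\big\|_*\lesssim(1+\|U\|)/N .
\]
Conditioning the equations of $e_0$ and $e_i$ gives the same bound for their conditional expectations.

If $\omega$ is deterministic, then $y$ is $\mathcal F^i_t$-adapted, and $J_i'[w]=0$ by Lemma \ref{lem:id}. So \eqref{graderr} gives the second estimate. The difference $\cJ_0-J_0$ consists of terms quadratic in $(e_0,e)$ and of products of $(e_0,e)$ with the $\mathcal F_t^i$-adapted process $X$. Both kinds of terms are $O((1+\|U\|^2)/N)$.
\end{proof}

\begin{lemma}\label{lem:onto}
Let Assumptions \ref{A1}--\ref{A3} hold. For all large $N$, the map $g^\circ:\cH_0\times\cH^N\to\cH^N$ has a linear right inverse $\mathcal T_N$, bounded uniformly in $N$.
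\end{lemma}

\begin{proof}
Work in the homogeneous model, and let $f\in\cH^N$. Theorem \ref{thm:fb}(ii) gives $\alpha=(a,\bu)^\top$ with $r^\circ(\alpha)=f^{(N)}$ and $\|\alpha\|\lesssim\|f\|$. Define $U$ by
\[
u_0=a,\qquad u_i=\bu+K\hat\zeta_i+\cR^{-1}(f_i-f^{(N)}),
\]
where $\hat\zeta_i$ solves \eqref{zetahat} in closed loop. Then $U$ is linear in $f$, $\|U\|\lesssim\|f\|$ and $h=f$. Averaging \eqref{zetahat} gives
\[
d\hat\zeta^{(N)}=(A+BK)\hat\zeta^{(N)}dt+\frac1N\sum_{j=1}^N(C\hat\zeta_j+Ds_j+\eta)dW_j .
\]
Hence $\|u^{(N)}-\bu\|=\|K\hat\zeta^{(N)}\|\lesssim N^{-1/2}\|f\|$. By Lemma \ref{lem:app}, $\|g^\circ(U)-f\|\lesssim N^{-1/2}\|f\|$. For large $N$, the operator $f\mapsto g^\circ(U)$ is within $1/2$ of the identity. Composing $f\mapsto U$ with the inverse of this operator gives $\mathcal T_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The profile $U'=U^*-\mathcal T_Ng(U^*)$ belongs to $\mathcal E_N$. Thus $\mathcal E_N$ is a nonempty closed affine set. By Lemma \ref{lem:apriori}, $\cJ_0$ is uniformly convex on it, and so has exactly one minimizer.

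(ii) Lemma \ref{lem:weak} shows that $U^*$ is $O(1/N)$-Nash. Let $U$ be any profile. Put $V=(v_0,v)=U-U^*$ and $\gamma=(\hat v_0,v^{(N)})^\top$. Apply \eqref{app1} to $(U^*,\bu^*)$ and, in the homogeneous model, to $(V,v^{(N)})$. This gives
\[
\cJ_0'(U^*)[V]=J_0'(u_0^*,\bu^*)[v_0,v^{(N)}]+O(N^{-1/2}\|V\|).
\]
The square in Lemma \ref{lem:lead} vanishes at $(u_0^*,\bu^*)$, so the first term on the right is $j'(\alpha^*)[\gamma]$. By \eqref{mult} and the homogeneous version of \eqref{app2},
\[
j'(\alpha^*)[\gamma]=-\langle r^\circ(\gamma),\omega^*\rangle=\langle g^{(N)}(U^*)-g^{(N)}(U),\omega^*\rangle+O(N^{-1/2}\|V\|).
\]
Since $\omega^*$ is deterministic, Lemma \ref{lem:weak} gives $\langle g^{(N)}(U^*),\omega^*\rangle=O(1/N)$. Therefore
\begin{equation}\label{expand}
\big|\cJ_0(U)-\cJ_0(U^*)-\cJ_0^\circ(V)\big|\lesssim N^{-1/2}\|V\|+N^{-1}+\|g(U)\| .
\end{equation}
Also $g^\circ(V)=g(U)-g(U^*)$, so Lemma \ref{lem:apriori} gives
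\[
\|V\|^2\lesssim\cJ_0^\circ(V)+\|g(U)\|^2+N^{-1}.
\]
If $U$ is $\delta$-Nash, then $\|g(U)\|\lesssim\sqrt\delta$. Young's inequality now yields \eqref{growth}.

(iii) By Lemmas \ref{lem:weak} and \ref{lem:onto}, $\|U'-U^*\|\lesssim N^{-1/2}$. Since $\cJ_0^\circ(V)\lesssim\|V\|^2$, \eqref{expand} gives
\[
\cJ_0(U^N)\le\cJ_0(U')\le\cJ_0(U^*)+O(1/N).
\]
Combine this with \eqref{growth} for $U=U^N$ and $\delta=0$, and with the cost estimate in Lemma \ref{lem:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
If $r=0$ has a deterministic solution, Proposition \ref{prop:lim} and Lemma \ref{lem:weak} show that $U^*$ is $O(1/N)$-Nash and that $\cJ_0(U^*)=j^*+O(1/N)$.

Conversely, let $U^k$ be asymptotically Nash with $\liminf_k\cJ_0(U^k)<\infty$. Pass to a subsequence along which the cost converges to this lower limit. By Lemma \ref{lem:apriori}, $\|U^k\|$ is bounded. Take for $\bu$ the average of the followers' controls, and let $\alpha^k$ be the corresponding pair. By \eqref{kbound}, Jensen's inequality, and Lemmas \ref{lem:lead} and \ref{lem:app},
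\[
\|r(\E\alpha^k)\|\le\|r(\alpha^k)\|\to0,\qquad j(\E\alpha^k)\le j(\alpha^k)\le\cJ_0(U^k)+o(1).
\]
The functions $\E\alpha^k$ have a weak limit point $\alpha$ in $L^2(0,T;\mathbb R^2)$. It satisfies $r(\alpha)=0$, and $j^*\le j(\alpha)\le\liminf_k\cJ_0(U^k)$ by weak lower semicontinuity. Applying this to sequences of exact Nash profiles gives the last assertion.
\end{proof}

We finish with the setting of \cite{SS}, in which the limiting response is assumed to exist and be unique. Here $Q_0$ may vanish.

\begin{cor}\label{cor}
Let Assumption \ref{A1} hold. Suppose that for each deterministic $a\in L^2(0,T)$ exactly one deterministic $\bu\in L^2(0,T)$ solves $r(a,\bu)=0$. For decentralized $u_0$, let $U[u_0]$ be the corresponding consistent profile. Then $U[u_0]$ is $O((1+\|u_0\|^2)/N)$-Nash. Problem \ref{Plim} has a unique solution $U[u_0^*]$, and
\[
\cJ_0(U[u_0^*])\le\cJ_0(U[u_0])+O(1/N)
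\]
uniformly over decentralized $u_0$.
\end{cor}

\begin{proof}
By the closed graph theorem, the affine map $a\mapsto\bu$ is continuous. Hence $\|U[u_0]\|\lesssim1+\|u_0\|$. Since $R_0\gg0$, the limiting cost is uniformly convex in $u_0$ and has a unique minimizer $u_0^*$. For the same reason, any $u_0$ with $\cJ_0(U[u_0])\le\cJ_0(U[u_0^*])$ satisfies $\|u_0\|\lesssim1$. Lemma \ref{lem:weak} gives the estimates.
\end{proof}

\section{Examples}

\begin{example}
For the parameters simulated in Section 5 of \cite{SS}, we have $\lambda Q=\frac12$, $Q_0=\tD=\tD_0=1$, $K_T=-\frac{21}{16}$ and $\Delta=\frac{75}{16}$. That simulation uses $T=1$. Theorems \ref{thm:ric} and \ref{thm:main} apply for every $T>0$.
\end{example}

\begin{example}\label{ex:res}
Let $\lambda=Q=Q_0=R=R_0=1$, $G=G_0=0$ and
\[
dx_0=(6x^{(N)}+u_0)dt+dW_0,\qquad dx_i=u_i\,dt+dW_i+dW .
\]
Here $\Delta=1$, so Theorem \ref{thm:main} applies for every $T$.

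{\it The followers' limiting game can be ill posed.} For $a=0$, the equation $r=0$ reads $\ddot m=m-m_0$, $\dot m_0=6m$, $\dot m(T)=0$. The characteristic roots are $-2$ and $1\pm\mathrm i\sqrt2$. If $\xi_0=0$, then $\dot m(t)=\dot m(0)\chi(t)+\xi\nu(t)$, where
\begin{align*}
\chi(t)&=\tfrac1{11}e^t\big(4e^{-3t}+7\cos\sqrt2t+\tfrac1{\sqrt2}\sin\sqrt2t\big),\\
\nu(t)&=\tfrac1{11}e^t\big(-8e^{-3t}+8\cos\sqrt2t-\tfrac{13}{\sqrt2}\sin\sqrt2t\big).
\end{align*}
On $I=\{t:\pi/2\le\sqrt2t\le3\pi/4\}\subset(0,2)$, the function $\chi$ changes sign and $\nu<0$. Let $T\in I$ be a zero of $\chi$. Then the control $u_0=0$ has no consistent response if $\xi=1$, and infinitely many if $\xi=0$. Thus the determinant condition of \cite{SS} fails.

With this $T$ and $(\xi_0,\xi)=(0,1)$, changing $B_0$ to $0$ leaves no consistent profile at all. By Theorem \ref{thm:iff}, Assumption \ref{A3}(ii) cannot be omitted from Theorem \ref{thm:main}.

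{\it The followers' finite game is ill posed on all long horizons.} Return to $B_0=1$. We claim that, for $T\ge2$ and large $N$, no decentralized $u_0$ has an exact Nash response. Such a response would satisfy
\[
u_i(t)=-\E\Big[\int_t^T\Big(1-\frac6N(\tau-t)\Big)(x_i-x_0)(\tau)\,d\tau\ \Big|\ \mathcal G_t\Big].
\]
For a square integrable adapted process $f$, define $f^\flat(s,t)$, $s\le t$, by
\[
\E\Big[f(t)\int_0^t\phi\,d(W_1+\dots+W_N)\Big]=\int_0^t\phi(s)f^\flat(s,t)ds\qquad\text{for deterministic }\phi\in L^2 .
\]
Then $\int_0^tf^\flat(s,t)^2ds\le N\,\E f(t)^2$. For a.e.\ $s$, put $(m,m_0,p)=(x^{(N)},x_0,-u^{(N)})^\flat(s,\cdot)$ and $q=\int_\cdot^T(m-m_0)d\tau$. Since $u_0^\flat=0$, on $[s,T]$ we have
\begin{gather*}
\dot m=-p,\qquad\dot m_0=6m,\qquad\dot p=m_0-m+\tfrac6Nq,\qquad\dot q=m_0-m,\\
m(s)=1,\qquad m_0(s)=0,\qquad p(T)=q(T)=0 .
\end{gather*}
Let $p_s$ be the initial value of $p$ in this problem. It satisfies $|p_s|\lesssim\|m-m_0\|_{L^2(s,T)}$, so $s\mapsto p_s$ is square integrable.

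The terminal conditions form a linear system for the initial values of $p$ and $q$. Cramer's rule gives $\chi_N(T-s)p_s=\nu_N(T-s)$, where $\chi_N\to\chi$ and $\nu_N\to\nu$ in $C^1(I)$. For large $N$, $\chi_N$ has a zero $\tau_N\in I$ and $|\nu_N|\gtrsim1$ on $I$. Hence $|p_s|\gtrsim|T-s-\tau_N|^{-1}$ for $T-s\in I$, which contradicts square integrability.

So in this example the exact control $u_0^N$ must depend on the followers' noises. By Theorem \ref{thm:main}, it is nevertheless within $O(1/N)$ of the decentralized control $u_0^*$ in mean square.
\end{example}

\begin{example}\label{ex:corr}
This example shows why we derived the limiting equations afresh. Take the weights of Example \ref{ex:res}, zero initial states, and
\[
dx_0=(1+u_0)dW,\qquad dx_i=u_i\,dW .
\]
Put $\tau=T-t$. By It\^o's isometry, $J_i=\frac12\E\int_0^T[u_i^2+\tau(u_i-1-u_0)^2]dt$. Direct minimization for the followers and then for the leader gives
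\[
u_i=\frac{\tau(1+\E u_0)}{1+\tau},\qquad u_0^*=-\frac{\tau}{\tau+(1+\tau)^2},
\]
in agreement with Section 3. The formulas in Section 3 of \cite{SS} give instead $u_i=0$ and $u_0=-\tau/(1+\tau)$. They omit the covariance of $x_i$ and $x_0$ caused by the common noise, which is carried here by $\pi^\top S$.
\end{example}

\section{Conclusion}

For the scalar game of \cite{SS}, Assumptions \ref{A2} and \ref{A3} can take the place of all the solvability hypotheses. They give a globally solvable Riccati equation, a unique exact optimistic equilibrium for large $N$, and a decentralized approximation with error $O(1/N)$.

We do not claim that the followers' response to $u_0^N$ is unique, and our constants depend on $T$. Exact equilibria when Assumption \ref{A3}(iii) fails, the pessimistic formulation, and vector-valued states are not treated here.

\end{document}
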